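# Exact Gain Exponents for Sparse Random Structural Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Misiakos and Püschel bound the output of a structural vector autoregression (SVAR) by its input under a norm condition. They observe that their random models produce bounded data far beyond that condition. We determine how far such a bound extends. Consider $d$ nodes, instantaneous and lagged Erdős–Rényi graphs of constant mean degree, and independent symmetric weights of modulus at most $b<1$. An explicit equation defines an index $\alpha\ge1$. If $\alpha<2$, then for all $1\le p\le q\le\infty$ the gain from $\ell^p$ input to $\ell^q$ output is $d^{\gamma+o(1)}$ with high probability, where
$$\gamma=\max\{0,\ 1/q-1/\alpha,\ 1-1/p-1/\alpha\}.$$
If $\alpha>2$, each of these gains exceeds every power of $d$. With the parameters of the SpinSVAR benchmark, the model is stable with high probability, but its bounded-input bounded-output gain grows with exponent about $0.448$. We also find the exact worst-case stability radius in every induced $\ell^p$ norm with $p<\infty$.

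## 1 Introduction

Time series in finance, climate science and neuroscience are often modeled as the response of a network to external shocks. A basic property of such a model is how strongly it amplifies those shocks.

**Structural vector autoregression.** An SVAR combines an acyclic graph of instantaneous effects with graphs of lagged effects [Lütkepohl, 2005]. Together they form the window graph $W$. SpinSVAR [Misiakos and Püschel, 2025] estimates $W$ when the input is sparse. Like DYNOTEARS [Pamfil et al., 2020], it is tested on sparse random window graphs with randomly signed weights.

**Challenges.** Misiakos and Püschel [2025, App. A.1] state that $\|W\|<1$ implies stability, with gain at most $1/(1-\|W\|)$ in every dimension. For their benchmark they translate this into weights below $0.11$. They then use weights up to $0.5$ and report that the data usually stay bounded (their App. E.1). A norm of $W$ cannot explain this, since the largest degree diverges with $d$. Eigenvalues do not determine the gain either, since the matrices are not normal.

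**Approach.** We count the paths of the window graph according to their weight. A single index $\alpha$ describes how their number grows as their weight shrinks. We show that it determines the growth exponent of every $\ell^p\to\ell^q$ gain with $p\le q$.

**Contributions.** The first three results concern random window graphs with independent edges, constant mean degrees and symmetric weights of modulus at most $b<1$.

- For $\alpha<2$ we prove matching upper and lower bounds on all gain exponents. For $\alpha>2$ we prove that the gains are superpolynomial (Theorem 2).
- For the benchmark with weight moduli in $[0.1,b]$, the $\ell^\infty$ gain is subpolynomial only up to $b\approx0.151$. Stability, with subpolynomial $\ell^2$ gain, persists up to $b\approx0.557$ (Section 5).
- For $1<\alpha<2$ and a fixed sparsity penalty, the SpinSVAR objective needs order $d/\log d$ realizations before any input makes it prefer the true graph to the empty one. We find the exact constant (Corollary 3).
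- For arbitrary window graphs we find the exact stability radius in each induced $\ell^p$ norm with $p<\infty$ (Theorem 1).

## 2 SVAR with a Random Window Graph

We define the model, its gains and the index $\alpha$.

**Model.** The data $x_t$ and the shocks $s_t$ are row vectors in $\mathbb R^d$, with $x_t=0$ for $t<0$ and
$$x_t=x_tB_0+x_{t-1}B_1+\dots+x_{t-k}B_k+s_t .\tag{1}$$
The graph of $B_0$ is acyclic, and we number the nodes so that $B_0$ is strictly upper triangular. The matrix $W$ stacks $B_0,\dots,B_k$. Put
$$H(z)=\sum_{\tau=0}^kB_\tau z^\tau,\qquad G(z)=(I-H(z))^{-1}=\sum_{t\ge0}\Phi_tz^t .$$
Then $x_t=\sum_{u\le t}s_u\Phi_{t-u}$.

**Gain.** Let $X,S\in\mathbb R^{T\times d}$ collect $T$ time steps, and let $\|\cdot\|_p$ be the entrywise norm. For $1\le p\le q\le\infty$ define
$$\Gamma_{p,q}=\sup_T\ \sup_{S\ne0}\ \|X\|_q/\|S\|_p .$$
The model is bounded-input bounded-output (BIBO) stable if $\Gamma_{\infty,\infty}<\infty$. This holds exactly when $\det(I-H(z))\neq0$ for all $|z|\le1$. We write $\|M\|_{p\to p}$ for the norm of $y\mapsto yM$ on complex $\ell^p$ spaces, and $p'$ for the conjugate exponent of $p$.

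**Example.** In a stock market, $\Gamma_{1,1}$ is the largest total movement, summed over stocks and days, that one unit shock can cause. The gain $\Gamma_{\infty,\infty}$ is the largest movement of one stock when every shock has size at most one.

**Random window graph.** Fix $k\ge1$ and constants $c_0,\dots,c_k\ge0$ with $c_1+\dots+c_k>0$. An edge is a triple $(i,j,\tau)$, leading from $i$ to $j$ with lag $\tau$. Edges are present independently, with probability

- $2c_0/d$ if $\tau=0$ and $i<j$;
- $c_\tau/d$ if $\tau\ge1$.

Thus $B_\tau$ has about $c_\tau d$ edges. The weights are independent. Those of lag $\tau$ are distributed as a fixed symmetric random variable $w_\tau$ with $0<|w_\tau|\le b<1$.

We write *whp* for "with probability tending to one as $d\to\infty$". Our results remain true without self-loops, because their absence has probability bounded away from zero.

**The index.** For $\beta>0$ let $a_\tau(\beta)=c_\tau\,\mathbb E|w_\tau|^\beta$ and
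$$\Theta(\beta)=\frac{e^{2a_0(\beta)}-1}{2a_0(\beta)}\sum_{\tau=1}^ka_\tau(\beta),\qquad \alpha=\min\{\beta\ge1:\Theta(\beta)\le1\}.\tag{2}$$
The fraction accounts for instantaneous paths and is read as $1$ if $c_0=0$. The function $\Theta$ is continuous and strictly decreasing to zero. Hence $\alpha<2$ means $\Theta(2)<1$, and $\alpha>2$ means $\Theta(2)>1$.

## 3 The Gain of the SVAR

We first treat arbitrary window graphs, then random ones, and then draw a consequence for estimation.

**Worst case.** The condition $\|W\|<1$ suffices for the largest absolute column sum, which is $\|W\|_{\infty\to\infty}$. Misiakos and Püschel state it for every submultiplicative norm. For the other induced $\ell^p$ norms, the constant $1$ must be lowered whenever $kd>1$.

**Theorem 1.** *Let $1\le p<\infty$, and let $R>0$ solve $k\sum_{j=1}^dR^{pj}=1$. Every window graph with $\|W\|_{p\to p}<R$ is BIBO stable. Some window graph with $\|W\|_{p\to p}=R$ is not.*

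*Proof sketch.* We bound an unstable mode one node at a time along the order of $B_0$. An instantaneous chain with lagged feedback into its first node attains the bound. See App. A.1. ∎

**Random case.** The following is our main result.

**Theorem 2.** *Consider the random window graph of Section 2, and fix $1\le p\le q\le\infty$.*

*(a) If $\alpha<2$, the model is BIBO stable whp, and in probability*
$$\frac{\log\Gamma_{p,q}}{\log d}\longrightarrow\gamma_{p,q}:=\max\Big\{0,\ \frac1q-\frac1\alpha,\ 1-\frac1p-\frac1\alpha\Big\}.$$

*(b) If $\alpha>2$, then for every $C$ we have $\Gamma_{p,q}\ge d^C$ whp. A single shock achieves this within $O(\log d)$ time steps.*

For $\alpha<2$, the gain $\Gamma_{p,p}$ is therefore subpolynomial exactly when $\alpha\le p\le\alpha'$. This interval shrinks to the point $2$ as $\alpha$ approaches $2$. At the same time the BIBO exponent $1-1/\alpha$ rises to $1/2$, and beyond the threshold it is infinite.

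*Proof sketch.* For the lower bound, a node starts on average about $d^{1-\varepsilon}$ paths of weight about $d^{-(1-\varepsilon)/\alpha}$. We show that most of them are not cancelled by other paths with the same endpoints.

For the upper bound, we split each path at its middle edge and apply the matrix Khintchine inequality to the sign of that edge. Repeating this bounds the $m$-th power of $H(z)$ with only $O(\log m)$ losses. Complex interpolation in the exponent of the weights extends the bound from $\ell^2$ to $\ell^\beta$ for $\alpha<\beta\le2$.

Part (b) follows from this upper bound for a damped model and a concentration argument. See Apps. A.2–A.6. ∎

**Consequence for SpinSVAR.** Given $N$ realizations $\mathcal X$, Algorithm 1 of Misiakos and Püschel [2025] minimizes
$$\mathcal L(W)=N\Big(\log\|\mathcal X-\mathcal X_{\rm past}W\|_1-\tfrac1d\log|\det(I-B_0)|\Big)+\lambda_1\|W\|_1+\lambda_2h(B_0).$$
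Here $\mathcal X-\mathcal X_{\rm past}W$ contains the residuals of (1), and $h$ vanishes on acyclic graphs. Theorem 2 limits how much any input, however sparse, can favor the true graph $W^*$.

**Corollary 3.** *Let $W^*$ be a random window graph with $1<\alpha<2$. Fix $\varepsilon,\lambda_1>0$ and put*
$$N_*=\frac{\lambda_1\sum_{\tau=0}^ka_\tau(1)}{1-1/\alpha}\cdot\frac d{\log d}.$$
*If $N\le(1-\varepsilon)N_*$, then whp $\mathcal L(0)<\mathcal L(W^*)$ for every $T$ and every nonzero input. If $N\ge(1+\varepsilon)N_*$, then whp the reverse inequality holds for some $T$ and some input with one shock per realization.*

*Proof.* Both graphs are acyclic, so for the input $\mathcal S$,
$$\mathcal L(0)-\mathcal L(W^*)=N\log\frac{\|\mathcal X\|_1}{\|\mathcal S\|_1}-\lambda_1\|W^*\|_1 .$$
The supremum of the ratio is $\Gamma_{1,1}$, and single shocks approach it. The law of large numbers gives $\|W^*\|_1/d\to\sum_{\tau=0}^k a_\tau(1)$. Now apply Theorem 2(a). ∎

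## 4 Related Work

**Eigenvalues of sparse directed graphs.** Neri and Metz [2020] predict the spectral edge of weighted directed graphs by the cavity method. Rigorous upper bounds are due to Bordenave et al. [2023], Coste and Stephan [2021] and Coste [2021]. Coste and Zhu [2026] prove the matching lower bound for unweighted Erdős–Rényi digraphs, and Bordenave and Zhu [2026] give a lower bound for the directed configuration model.

The high-trace method behind some of these upper bounds controls spectral norms of matrix powers. For $c_0=0$ and $k=1$, the case $p=q=2$ of Theorem 2(a) is therefore close to that work, and we do not claim it as new. Tarnowski et al. [2020] study averaged $\ell^2$ transients. We know of no earlier determination of the exponents $\gamma_{p,q}$, even for one lag and no instantaneous edges.

**Techniques.** The index $\alpha$ is a Malthusian parameter, and the change of measure in Lemma A.4 is standard for branching random walks [Biggins, 1977]. Moment bounds through the cycle expansion of a determinant follow Bordenave et al. [2022] and Coste [2021]. Random signs on graphs with well-separated short cycles are studied by Mohanty et al. [2020] through trace counting. Interpolation between $\ell^1$ and $\ell^2$ bounds is familiar on trees and expanders [Kamber, 2019]. Our upper bound combines interpolation with decoupling by random marking and needs no high-trace count.

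## 5 Application: The SpinSVAR Benchmark

The benchmark corresponds to $c_0=5$ and $c_1=\dots=c_k=2$, with weight moduli uniform on $[0.1,b]$. Then (2) becomes
$$\Theta(\beta)=\frac k5\big(e^{10\,\mathbb E|w|^\beta}-1\big).$$
Solving $\Theta(\beta)=1$ gives the following rounded values.

| $k$ | $b$ | $\alpha$ | Exponent of BIBO gain | $p$ with $\Gamma_{p,p}=d^{o(1)}$ |
|---|---|---|---|---|
| 2 | at most 0.1505 | 1 | 0 | $[1,\infty]$ |
| 2 | 0.5 (main experiment) | 1.812 | 0.448 | $[1.81,\,2.23]$ |
| 2 | in $[0.557,1)$ | above 2 | $\infty$ | none |
| 5 | 0.2 (larger-lag experiment) | 1.413 | 0.292 | $[1.41,\,3.42]$ |
| 5 | in $[0.398,1)$ | above 2 | $\infty$ | none |

Both experimental settings lie in the stable range, in agreement with the reported observations. Neither admits a BIBO bound independent of $d$. Keeping $b=0.5$ with $k=5$ would give superpolynomial gain.

## 6 Limitations

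Theorem 2 is asymptotic, and its $d^{o(1)}$ factors may matter at practical sizes. It leaves out $\alpha=2$, asymmetric weights, weights not bounded by some $b<1$, and graphs with a prescribed number of edges. For $\alpha>2$ we prove that the gain is superpolynomial, not that it is infinite. Corollary 3 compares two values of the objective at fixed $\lambda_1$. It is not a sample lower bound for all estimators.

## 7 Conclusion

For sparse random SVARs with symmetric weights of modulus at most $b<1$, one index determines every gain exponent, apart from the critical case $\alpha=2$. Up to subpolynomial factors, the dimension-free BIBO bound of Misiakos and Püschel extends as far as $\Theta(1)\le1$. Stability extends further, to $\Theta(2)<1$, with BIBO gain $d^{1-1/\alpha+o(1)}$.

## A Mathematical Proofs

### A.1 Worst-case stability radius

*Proof of Theorem 1.* Suppose the model is not BIBO stable. Then $x=xH(z)$ for some $|z|\le1$ and some complex $x$ with $\|x\|_p=1$. Let $\omega=\|W\|_{p\to p}$ and $u_j=\sum_{i\le j}|x_i|^p$. Let $x_{<j}$ be $x$ with the coordinates $i\ge j$ set to zero.

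Since $B_0$ is strictly upper triangular, the first $j$ coordinates of $x$ agree with those of $(x_{<j},zx,\dots,z^kx)W$. Hence $u_j\le\omega^p(u_{j-1}+k)$. Iterating from $u_0=0$ gives $1\le k\sum_{j=1}^d\omega^{pj}$, so $\omega\ge R$.

For sharpness take $x_j=k^{1/p}R^j$, so that $\|x\|_p=1$. Let $(B_0)_{j-1,j}=R$ for $j\ge2$, and $(B_\tau)_{i,1}=Rk^{-1/p'}x_i^{p-1}$ for $\tau\ge1$. Set all other entries to zero. Then $xH(1)=x$, so the model is not BIBO stable. The columns of $W$ have disjoint supports, and each has $\ell^{p'}$ norm $R$. Thus $\|W\|_{p\to p}=R$. ∎

### A.2 Counting paths

**Notation.** Walks follow the direction of the edges. A path is a walk with distinct nodes, and a cycle is a closed walk with no other repeated node. For a walk $P$, let $w(P)$ be the product of its weights and $\ell(P)$ the sum of its lags. Then $\Phi_t(i,j)$ is the sum of $w(P)$ over the walks from $i$ to $j$ with lag $t$. Every cycle has positive lag.

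The *$\beta$-weight* of a family of paths or subgraphs is the sum of $|w(\cdot)|^\beta$ over the family. The *skeleton* is the graph together with the moduli of its weights. Given the skeleton, the signs are independent and uniform, and $\mathbb E_\pm$ denotes expectation over them. *Rescaling by $r$* multiplies the weights of lag $\tau$ by $r^\tau$, which turns $\Phi_t$ into $r^t\Phi_t$. The letter $K$ denotes constants independent of $d$.

Transposing every $B_\tau$ and reversing the node order preserves the law of the model. We call this *reversal*.

**Lemma A.1.** *Let $\Theta(\beta)<1$. Uniformly in $i\neq j$, the paths from $i$ to $j$ have expected $\beta$-weight $O(1/d)$. So do the cycles through $i$.*

*Proof.* Write $a_\tau=a_\tau(\beta)$ and define
$$\mathcal K_{ij}=\frac1d\Big(2a_0\mathbf 1_{i<j}+\sum_{\tau\ge1}a_\tau\Big),\qquad f_i=(1+2a_0/d)^{d-i}\in[1,e^{2a_0}].$$
Summing geometric series gives, entrywise,
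$$\mathcal Kf\le f-(1-\Theta(\beta))\mathbf 1.\tag{3}$$
Telescoping yields $\sum_{n\ge0}\mathcal K^n\mathbf 1\le f/(1-\Theta(\beta))$. All entries of $\mathcal K$ are $O(1/d)$, so $\sum_{n\ge1}(\mathcal K^n)_{ij}=O(1/d)$. This sum bounds the expectations in question, because distinct edges are independent. ∎

An *out-tree* is a rooted tree whose edges point away from the root. In-trees are defined symmetrically.

**Lemma A.2.** *Let $\Theta(\beta)<1$. Whp, in every out-tree contained in the graph, the paths starting at the root have $\beta$-weight at most $K\log d$. The same holds for the paths ending at the root of an in-tree.*

*Proof.* Consider an auxiliary branching process. An individual labelled $i$ has, independently for each $(j,\tau)$, a child labelled $j$ with the probability of the edge $(i,j,\tau)$. The edge to that child carries a fresh copy of $w_\tau$. Let $Z_i^{(n)}$ be the $\beta$-weight of the paths with at most $n$ edges from a root labelled $i$, including the empty path.

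Put $\psi_n(i)=\log\mathbb E\exp(\eta Z_i^{(n)})$. Since $\log(1+x)\le x$, and $e^{ux}-1\le u(e^x-1)$ for $0\le u\le1$,
$$\psi_0=\eta\mathbf 1,\qquad \psi_n\le\eta\mathbf 1+\mathcal K(e^{\psi_{n-1}}-\mathbf 1).$$
Take $\eta=\delta(1-\Theta(\beta))/2$ with $\delta>0$ small and fixed. If $\psi_{n-1}\le\delta f$, then (3) gives $\psi_n\le\delta f-(\eta-K\delta^2)\mathbf 1\le\delta f$. Hence $\mathbb E\exp(\eta Z_i^{(\infty)})\le K$.

Let $Z_i^*$ be the largest $\beta$-weight in the statement among out-trees rooted at $i$. Its $n$-th power is at most the sum of $\prod_{u=1}^n|w(P_u)|^\beta$ over all tuples of paths from $i$ whose union is an out-tree. Each term has the same expectation as the corresponding term in the branching process. So every integer moment of $Z_i^*$ is at most that of $Z_i^{(\infty)}$, and $\mathbb Ee^{\eta Z_i^*}\le K$. Markov's inequality and a union bound prove the claim. Reversal gives it for in-trees. ∎

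A *configuration* from $i$ to $j$ is a path from $i$ to $j$ together with a possibly empty set of cycles, all pairwise node-disjoint.

**Lemma A.3.** *Let $\Theta(\beta)<1$. Fix a possible path $P$ from $i$ to $j\neq i$ with $O(\log d)$ edges, and condition on its presence and the moduli of its weights. Uniformly in these data:*

*(i) The paths that meet $P$ have expected $\beta$-weight $O(\log^2d)$.*

*(ii) The configurations from $i$ to $j$ whose path differs from $P$ have expected $\beta$-weight $O(\log^2d/d)$.*

*Proof.* An *ear* is a nonempty path or cycle that starts and ends on $P$, uses no edge of $P$, and has no interior node on $P$. By Lemma A.1 the ears have expected $\beta$-weight $\eta=O(\log^2d/d)$. By independence, sets of edge-disjoint ears have expected $\beta$-weight at most $e^\eta$. For nonempty sets the bound is $e^\eta-1$.

A path or configuration with given endpoints is determined by its edges outside $P$. Indeed, the difference of two candidates would be a circulation supported on $P$, and hence zero. The edges inside $P$ contribute factors at most $1$.

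In (i), the outside edges form a segment ending on $P$, a segment starting on $P$, and a set of ears. Each segment, possibly empty, contributes a factor $O(\log d)$ by Lemma A.1.

In (ii), the outside edges form a nonempty set of ears and a set of cycles disjoint from $P$. All cycles together have expected $\beta$-weight at most $K$. The total is therefore at most $e^K(e^\eta-1)$. ∎

A *block* is a possibly empty path of lag-zero edges followed by one lagged edge.

**Lemma A.4.** *Let $\Theta(\xi)=1$ with $\xi>0$. There is $\mu>0$ such that the following holds for all fixed $\kappa,\varepsilon>0$ and a suitable $K$. Call a path regular if it consists of $n=\lfloor\kappa\log d/\mu\rfloor$ blocks, has at most $K\log d$ edges, and satisfies*
$$d^{-\kappa-\varepsilon}\le|w(P)|^\xi\le d^{-\kappa+\varepsilon}.$$
*Then the $\xi$-weight $Z$ of the regular paths satisfies $\mathbb EZ/d\to1$, and $Z/d\to1$ in probability.*

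*Proof.* Give a block with $j$ lag-zero edges and final lag $\tau$ the mass
$$\frac{(2c_0)^jc_\tau}{(j+1)!}\,|w(\text{block})|^\xi,$$
integrated against the law of its weights. The total mass is $\Theta(\xi)=1$. Under this probability law, $j$ has finite mean and $-\xi\log|w(\text{block})|$ has a finite mean $\mu>0$.

A path whose blocks have $j_1,\dots,j_n$ lag-zero edges has $m=\sum_u(j_u+1)$ edges. Its nodes must increase along each lag-zero segment. They can therefore be chosen in $d(d-1)\cdots(d-m)/\prod_u(j_u+1)!$ ways. For $m=O(\log d)$ the numerator is $(1-o(1))d^{m+1}$. Thus $\mathbb EZ/d$ equals, up to $o(1)$, the probability that $n$ independent blocks meet the length and weight conditions. This tends to one by the law of large numbers.

Choose $\beta>\xi$ so close to $\xi$ that $|w(P)|^\xi\le d^{1/2}|w(P)|^\beta$ for all regular paths. Edge-disjoint paths contribute independently to $Z$. Lemma A.3(i) therefore gives $\operatorname{Var}Z\le\mathbb EZ\cdot O(d^{1/2}\log^2d)=o(d^2)$. ∎

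### A.3 Upper bound

We use two published results.

*Matrix Khintchine inequality* [Tropp, 2015, Theorem 4.1.1]. Let $M_e$ be complex $d\times d$ matrices and $\epsilon_e$ independent uniform signs. Let $\sigma^2$ be the larger of the spectral norms of $\sum M_eM_e^*$ and $\sum M_e^*M_e$. Then
$$\mathbb P\Big(\big\|\textstyle\sum\epsilon_eM_e\big\|_{2\to2}\ge t\Big)\le2d\,e^{-t^2/2\sigma^2}.$$
Integrating, the $L^\nu$ norm of $\|\sum\epsilon_eM_e\|_{2\to2}$ is at most $K\sqrt\nu\,\sigma$ for $\nu\ge\log(2d)$.

*Interpolation* [Stein, 1956]. Let $M_\zeta$ be a bounded continuous matrix function on the strip $\frac12\le\operatorname{Re}\zeta\le1$, analytic inside. Put $\phi(\zeta)=\log\|M_\zeta\|_{u\to u}$ with $u=1/\operatorname{Re}\zeta$. For $1\le\beta\le2$ we have $\phi(1/\beta)\le\int\phi\,d\omega$. Here $\omega$ is harmonic measure at $1/\beta$, a probability measure on the two boundary lines.

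An *undirected cycle* is a cycle after directions are forgotten. This includes loops and pairs of edges joining the same two nodes.

**Lemma A.5.** *Let $1\le\beta\le2$ and $L,m\ge1$. Take a directed multigraph on $d\geq 2$ nodes with no undirected cycle of length at most $2m$, and with nonzero complex weights $h_e$. Suppose that the paths with at most $m$ edges starting at any one node have $\beta$-weight at most $L$, and likewise those ending at any one node. Let $A$ be the adjacency matrix with weights $\epsilon_eh_e$, for independent uniform signs $\epsilon_e$. Then for $j\le m$ and $\nu\ge\log(2d)$,*
$$\big(\mathbb E\|A^j\|_{\beta\to\beta}^\nu\big)^{1/\nu}\le(KmL\nu)^{1+\log_2m},$$
*where $K$ is absolute.*

*Proof.* Every walk with at most $m$ edges is a path, and at most one such walk joins two given nodes.

First let $\beta=2$. Let $\mathcal N_j$ be the supremum of the $L^\nu$ norm of $\|A^u\|_{2\to2}$ over $u\le j$ and over all weighted graphs satisfying the hypotheses. Then $\mathcal N_0=1$.

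For $j\ge1$ write $j=u+1+v$ with $u,v\le\lfloor j/2\rfloor$. Mark each edge independently with probability $1/j$. Split $A=A_0+A_1$ into its unmarked and marked parts. Since walks of length $j$ have distinct edges,
$$\mathbb E_{\rm marks}\,A_0^uA_1A_0^v=\frac1j\Big(1-\frac1j\Big)^{j-1}A^j,$$
and the scalar factor is at least $1/(3j)$.

Condition on the marks and on the signs of the unmarked edges. Then $A_0^uA_1A_0^v=\sum_{e\text{ marked}}\epsilon_eM_e$. For an edge $e$ from $y$ to $x$, the matrix $M_e$ is $h_e$ times column $y$ of $A_0^u$ times row $x$ of $A_0^v$. Hence $\sum M_eM_e^*=A_0^uD(A_0^u)^*$, where $D$ is diagonal and
$$D_{yy}=\sum_{e:\,y\to x\text{ marked}}|h_e|^2\,\|\text{row }x\text{ of }A_0^v\|_2^2\le L.$$
The last step uses the uniqueness of walks. The symmetric computation for $\sum M_e^*M_e$ gives $\sigma\le\sqrt L\,(\|A_0^u\|_{2\to2}+\|A_0^v\|_{2\to2})$.

The unmarked graph also satisfies the hypotheses. Jensen's inequality and the matrix Khintchine inequality thus give
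$$\mathcal N_j\le Km\sqrt{L\nu}\;\mathcal N_{\lfloor j/2\rfloor}.$$
The recursion reaches $j=0$ in at most $1+\log_2m$ steps.

For general $\beta$, let $A_\zeta$ have weights $\epsilon_eh_e|h_e|^{\beta\zeta-1}$, so that $A_{1/\beta}=A$. On the line $\operatorname{Re}\zeta=\frac12$ the case just proved applies. On the line $\operatorname{Re}\zeta=1$ the norm $\|A_\zeta^j\|_{1\to1}$ is the largest absolute row sum, which is at most $L$. Interpolation and Jensen's inequality bound $\|A^j\|^\nu_{\beta\to\beta}$ by the $\omega$-average of the $\nu$-th powers of these boundary norms. Taking expectations completes the proof. ∎

**Proposition A.6.** *Let $1\le\beta\le2$ and $\Theta(\beta)<1$. There are a constant $r>1$ and a deterministic $M=d^{o(1)}$ with the following property. Whp the skeleton is such that, with probability at least $1-e^{-\log^3d}$ over the signs,*
$$\|\Phi_t\|_{\beta\to\beta}\le Mr^{-t}\quad\text{for all }t\ge0.$$

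*Proof.* Choose $\lambda,r>1$ so that the weights $\lambda r^\tau w_\tau$ are still bounded by a constant below one and still satisfy $\Theta(\beta)<1$. Put $m=\lceil(\log\log d)^2\rceil$.

*Step 1: the skeleton.* Whp no connected subgraph with at most $5m$ edges contains two undirected cycles. Indeed, such a subgraph contains an undirected path with an extra edge from each end back to the path. If this object has $j$ edges, it has $j-1$ nodes. Its expected count is at most $j^2K^j/d$, and the sum over $j\le5m$ tends to zero.

Assume this event, and also the conclusion of Lemma A.2 for the weights $\lambda r^\tau w_\tau$. Choose a set $F$ containing one edge from each undirected cycle of length at most $2m$, without looking at the signs. The edges of $F$ are pairwise node-disjoint. Let $H_0(z)$ be $H(z)$ with these edges deleted.

*Step 2: the graph without $F$.* In this graph the paths with at most $m$ edges from a node form an out-tree, and those into a node form an in-tree. So Lemma A.5 applies to $\lambda H_0(z)$ for $|z|=r$, with $L=K\log d$ and $\nu=2\log^3d$.

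Apply Markov's inequality for each $j\le m$ at $km+1$ equally spaced points of this circle. The polynomial $H_0(z)^j$ has degree at most $km$, so discrete Fourier inversion bounds it on the whole disc at the cost of a factor $km+1$. With probability at least $1-e^{-\log^3d}$ we obtain
$$\|H_0(z)^j\|_{\beta\to\beta}\le M_0\lambda^{-j}\qquad(j\le m,\ |z|\le r),$$
where $\log M_0=O(\log m\cdot\log\log d)=o(m)$. In particular $M_0^2\lambda^{-m}\to0$. Hence
$$G_0=(I-H_0)^{-1}=(I-H_0^m)^{-1}\sum_{j<m}H_0^j$$
exists on $|z|\le r$ and has norm $O(M_0)$.

*Step 3: restoring $F$.* Write $H=H_0+UDV$. Here $U\in\{0,1\}^{d\times F}$ indicates the tails of the edges of $F$, and $V\in\{0,1\}^{F\times d}$ indicates their heads. The matrix $D$ is diagonal with entries $w_ez^{\tau_e}$. The norms of $U$ and $V$ are at most $1$, and that of $D$ is at most $1/\lambda$. Consider
$$Q=DVG_0U=DV\Big(\sum_{j<m}H_0^j\Big)U+DVH_0^mG_0U.$$
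The second term has norm $O(M_0^2\lambda^{-m})=o(1)$.

The first term is diagonal, since a walk with fewer than $m$ edges between two edges of $F$ would contradict Step 1. Each diagonal entry involves at most one walk, so its modulus is at most $1/\lambda$.

Thus $\|Q\|_{\beta\to\beta}\le1/\lambda+o(1)$. By the Woodbury identity,
$$G=G_0+G_0U(I-Q)^{-1}DVG_0$$
exists on $|z|\le r$ and has norm $O(M_0^2)=d^{o(1)}$. Cauchy's estimate gives the claim. ∎

### A.4 Lower bound

**Proposition A.7.** *Let $1\le q<\alpha<2$ and $\delta>0$. Then $\Gamma_{1,q}\ge d^{1/q-1/\alpha-\delta}$ whp.*

*Proof.* Here $\Theta(\alpha)=1$. Fix a small $\varepsilon>0$ and use Lemma A.4 with $\xi=\alpha$ and $\kappa=1-2\varepsilon$. Regular paths then satisfy
$$d^{-1+\varepsilon}\le|w(P)|^\alpha\le d^{-1+3\varepsilon}.\tag{4}$$
Choose $\beta\in(\alpha,2]$ with $(1-\varepsilon)\beta/\alpha<1$.

Let $\chi(z)=\det(I-H(z))=\sum_t\chi_tz^t$, and let $J(z)=\chi(z)G(z)=\sum_tJ_tz^t$ be the adjugate. Expanding determinants gives
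$$\chi(z)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\big(-w(C)z^{\ell(C)}\big),\qquad J(z)_{ij}=\sum_{(P',\mathcal C)}w(P')z^{\ell(P')}\prod_{C\in\mathcal C}\big(-w(C)z^{\ell(C)}\big).$$
The first sum is over sets of node-disjoint cycles, and the second is over configurations from $i$ to $j$. In each sum, distinct terms have distinct edge sets. They are therefore orthogonal under $\mathbb E_\pm$.

Let $P$ be a regular path from $i$ to $j$ with lag $t$. Since cycles have positive lag, $J_t(i,j)=w(P)+R_P$, where $R_P$ contains only terms with $P'\ne P$. Call these terms $y_1,y_2,\dots$. Because $\beta\le2$,
$$\mathbb E_\pm|R_P|^\beta\le\Big(\sum_uy_u^2\Big)^{\beta/2}\le\sum_u|y_u|^\beta.$$

Call $P$ *spoiled* if $|R_P|>|w(P)|/2$ or if another regular path has the same endpoints. Condition on the presence and the moduli of $P$. By Lemma A.3(ii), (4) and Markov's inequality, $P$ is spoiled with probability
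$$O\big(d^{-1+(1-\varepsilon)\beta/\alpha}\log^2d\big)=o(1).$$
So the spoiled paths have expected $\alpha$-weight $o(d)$. By Lemma A.4, the unspoiled regular paths have $\alpha$-weight at least $d/2$ whp. Their pairs of endpoints are distinct, so (4) gives
$$\sum_{t,i,j}|J_t(i,j)|^q\ge2^{-q}\cdot\frac d2\cdot d^{(1-3\varepsilon)(1-q/\alpha)}.$$
For some $i$, the array $(J_t(i,j))_{t,j}$ therefore has $\ell^q$ norm at least $\frac14d^{(1-3\varepsilon)(1/q-1/\alpha)}$.

This array is the convolution of $(\chi_t)$ with the response to a unit shock at node $i$. Its $\ell^q$ norm is thus at most $\Gamma_{1,q}\sum_t|\chi_t|$.

Finally, rescale by some $r>1$ close enough to $1$ that $\Theta(2)<1$ and $r^kb<1$ still hold. Orthogonality and Lemma A.1 give $\mathbb E\sum_t\chi_t^2r^{2t}\le e^K$. By Cauchy–Schwarz, $\sum_t|\chi_t|$ is bounded in probability. Taking $\varepsilon$ small proves the claim. ∎

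### A.5 Above the threshold

**Proposition A.8.** *Let $\Theta(2)>1$ and $C>0$. Whp some entry of some $\Phi_t$ with $t=O(\log d)$ has modulus at least $d^C$.*

*Proof.* Choose $\rho\in(0,1)$ so that the model rescaled by $\rho$ has $\Theta(2)=1$. Its impulse response is $\Psi_t=\rho^t\Phi_t$. Apply Lemma A.4 to this model with $\xi=2$, $\varepsilon=1$ and a large fixed $\kappa$. Regular paths have lag between $n$ and $kn$. Put
$$Y=\sum_{t=n}^{kn}\sum_{i,j}\Psi_t(i,j)^2,\qquad\Lambda=\max_{t\le kn}\|\Psi_t\|_{2\to2}.$$
The product of any two walk weights has nonnegative expectation over the signs. Hence $\mathbb E_\pm Y\ge Z\ge d/2$ whp.

We next bound $\Lambda$. Choose $\rho_1<\rho$ so close to $\rho$ that $(\rho/\rho_1)^{kn}\le d^{1/20}$. Apply Proposition A.6 with $\beta=2$ to the model rescaled by $\rho_1$. Whp over the skeleton, it gives $\Lambda\le d^{1/20+o(1)}$ outside a set of signs of probability at most $e^{-\log^3d}$.

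Whp the graph also has $O(d)$ edges and at most $d^2$ lag-zero paths, whose expected number is $O(d)$. There are then at most $e^{O(\log^2d)}$ walks of lag at most $kn$. So $\Lambda\le e^{O(\log^2d)}$ for all signs. Together these bounds give $\mathbb E_\pm\Lambda^4\le d^{1/5+o(1)}$ whp.

Now flip the sign of one edge, and mark the resulting quantities with a tilde. The resolvent identity $G-\tilde G=G(H-\tilde H)\tilde G$ shows that $\Psi_t-\tilde\Psi_t$ has rank at most $t+1$. Hence
$$|Y-\tilde Y|\le\sum_{t=n}^{kn}\big|\operatorname{tr}\big((\Psi_t-\tilde\Psi_t)(\Psi_t+\tilde\Psi_t)^{\top}\big)\big|\le(kn+1)^2(\Lambda+\tilde\Lambda)^2.$$
The Efron–Stein inequality bounds the variance of $Y$ over the signs by the sum over all edges of $\mathbb E_\pm(Y-\tilde Y)^2$. This sum is at most $d^{6/5+o(1)}$. By Chebyshev's inequality, $Y\ge d/4$ whp.

The sum $Y$ has $O(d^2\log d)$ terms, so $|\Psi_t(i,j)|\ge1/d$ for some $i,j$ and some $t\in[n,kn]$. Then $|\Phi_t(i,j)|\ge\rho^{-n}/d$. This is at least $d^C$ if $\kappa$ is large enough. ∎

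### A.6 Proof of Theorem 2

Part (b) is Proposition A.8, since $\Gamma_{p,q}\ge|\Phi_t(i,j)|$ for all $t,i,j$.

For part (a), let $\alpha<2$. The adjoint of the map $S\mapsto X$ is the corresponding map for the transposed matrices, run backwards in time. By reversal, $\Gamma_{p,q}$ and $\Gamma_{q',p'}$ have the same law.

*Upper bound.* Let $1\le u\le2$ and take $\beta\in(\alpha,2]$ with $\beta\ge u$. By Hölder's inequality and Proposition A.6, whp
$$\Gamma_{u,u}\le\sum_t\|\Phi_t\|_{u\to u}\le d^{1/u-1/\beta}\sum_t\|\Phi_t\|_{\beta\to\beta}\le d^{1/u-1/\beta+o(1)}.$$
Take $\beta=u$ if $u>\alpha$, and otherwise take $\beta$ arbitrarily close to $\alpha$. This bounds the exponent of $\Gamma_{u,u}$ by $\gamma_{u,u}$. Reversal extends the bound to $2\le u\le\infty$, and $u=\infty$ gives BIBO stability.

For general $p\le q$, let $u$ be the point of $[p,q]$ closest to $2$. Then $\Gamma_{p,q}\le\Gamma_{u,u}$ and $\gamma_{u,u}=\gamma_{p,q}$.

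*Lower bound.* We have $\Gamma_{p,q}\ge\max\{1,\Gamma_{1,q},\Gamma_{p,\infty}\}$, and $\Gamma_{p,\infty}$ has the law of $\Gamma_{1,p'}$. If $q<\alpha$, Proposition A.7 gives the exponent $1/q-1/\alpha$. If $p'<\alpha$, it gives $1-1/p-1/\alpha$. In all other cases $\gamma_{p,q}=0$. ∎
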